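\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter\ip{\langle}{\rangle}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator\tr{tr}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\T{{\scriptscriptstyle\mathsf{T}}}
\newcommand\encode{\psi_{\operatorname{in}}}
\newcommand\decode{\psi_{\operatorname{out}}}
\newcommand\cX{\mathcal{X}}
\newcommand\cE{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Shallow attention-only transformers need query or key composition\\ to solve the induction heads task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dimension argument shows that a causal attention-only transformer with $L$ layers that compose only through their values needs size $n^{1/L}$, up to logarithmic factors, to solve the induction heads task with logarithmic precision and constant margin.
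A randomized construction attains this exponent at every depth.
\end{abstract}

\section{Introduction}

\citet{elhage2021} distinguish three ways for an attention head to use the output of an earlier head: through its queries, its keys, or its values.
The induction heads that they and \citet{olsson2022} describe in trained language models use one of the first two.
\citet{sht2024a} formalize what these circuits compute as the \emph{induction heads task}.
\begin{itemize}
  \item The model reads tokens $\sigma_1,\dotsc,\sigma_n$ from an alphabet $\Sigma$.
  \item At each position $i$ it must output $\tau_i=\sigma_{j+1}$, where $j<i$ is the last position with $\sigma_j=\sigma_i$. If there is none, then $\tau_i=\bot$.
\end{itemize}

Two layers with key composition solve the task at polylogarithmic size \citep{bietti2023,sht2024a}: the first layer hands each token to the next position, and the second uses that token as a key.
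\citet{sht2024b} proved that one layer with $h$ heads, embedding dimension $m$, and $p$ bits of precision needs $hmp=\Omega(n)$.
A one-layer model, however, lacks two things.
It cannot move information more than once, and its attention patterns are determined by the raw tokens.
Their theorem does not say whether removing the first restriction would be enough.

This note shows that it would not, at any constant depth.
We study \emph{V-transformers}, which are causal attention-only transformers with any number $L$ of layers, where values read the residual stream but queries and keys read only the raw token and position.
Over an alphabet of $n$ symbols, a V-transformer that solves the task with output margin $\gamma$ must have
\[
  hm \;\geq\; \frac{(\gamma^2 n)^{1/L}}{\operatorname{poly}(L,p,\log n)}
\]
(Theorem~\ref{thm:lower}).
The bound also applies to transformers with random parameters, and for these it is tight up to logarithmic factors when $\gamma=1/8$ and $p=\Theta(\log n)$ (Theorem~\ref{thm:upper}).
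So the exponential gap to two-layer transformers persists at every constant depth, and polylogarithmic size is first reached at depth $\Theta(\log n/\log\log n)$.
A polynomial lower bound continues to hold if the layers are interleaved with bilinear or other constant-degree MLPs of any width (Corollary~\ref{cor:mlp}).
The results do not cover ReLU MLPs, layer normalization, or margins below $n^{-1/2}$.
In particular, at $L=1$ they do not subsume the theorem of \citet{sht2024b}.

The reduction of \citet{sht2024b} gives alternate positions to Alice and Bob.
It breaks down with a second layer, because the first can move all of Alice's input to Bob's positions.
We instead count the dimension of a space of polynomials, an idea used by \citet{shoup1996} and \citet{raz2010} for arithmetic circuits of bounded depth.
That count relies on exact identities, and our main step is a version that tolerates error and applies to polynomials chosen adaptively.
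\citet{kozachinskiy2025} and \citet{rajaraman2026} have proved lower bounds that do not depend on precision, again for one layer.
The multi-layer bounds of \citet{chen2024} concern composition tasks that get harder as the depth grows.
\citet{backdeluca2025} show that attention determined by positions alone, together with MLPs, can simulate parallel algorithms with a logarithmic overhead in depth.
We know of no earlier polynomial lower bound for the basic induction heads task that allows more than one layer of token-dependent softmax attention.

\section{Transformer model}

An \emph{$L$-layer V-transformer} with $h$ heads per layer and embedding dimension $m$ starts from the states $X_i^0=\encode(i,\sigma_i)\in\R^m$.
Head $t$ of layer $\ell$ consists of a matrix $V_{\ell,t}\in\R^{m\times m}$ and arbitrary functions $Q_{\ell,t},K_{\ell,t}\colon[n]\times\Sigma\to\R^m$.
For $u\leq i$, its attention weights are
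\[
  \alpha^{\ell,t}_{i,u}=\frac{w^{\ell,t}_{i,u}}{Z^{\ell,t}_i},
  \qquad
  w^{\ell,t}_{i,u}=\exp\ip{Q_{\ell,t}(i,\sigma_i),K_{\ell,t}(u,\sigma_u)},
  \qquad
  Z^{\ell,t}_i=\sum_{u\leq i}w^{\ell,t}_{i,u}.
\]
The states and the readout are
\[
  X_i^\ell=X_i^{\ell-1}+\sum_{t=1}^hV_{\ell,t}\sum_{u\leq i}\alpha^{\ell,t}_{i,u}X_u^{\ell-1},
  \qquad
  Y_i=UX_i^L,
\]
where $U\in\R^{m\times m}$.
The $i$-th output is $\decode(i,Y_i)$.
The functions $\encode$ and $\decode$ are arbitrary, and arithmetic is exact.
The transformer has \emph{$p$ bits of precision} if all entries of $\encode$, $Q_{\ell,t}$, $K_{\ell,t}$, $V_{\ell,t}$, and $U$ are multiples of $2^{-p}$ in $[-2^p,2^p]$.
The lower bound uses nothing about $w^{\ell,t}_{i,u}$ except that it is a positive function of $(i,\sigma_i,u,\sigma_u)$.
It therefore covers rotary and relative attention scores, and queries and keys of any dimension and magnitude.

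We allow the parameters to be random.
The transformer \emph{solves the task with margin $\gamma\in(0,1]$} if $\norm{Y_i}\leq1$ always holds and, for each input, with probability at least $1-1/n$,
\[
  \decode(i,y)=\tau_i\quad\text{for all $i$ and all $y$ with $\norm{y-Y_i}\leq\gamma$}.
\]
Norms are Euclidean.
The margin concerns only the readout, so intermediate states may be very large or very small and may cancel.
With key composition, the usual two-layer construction has constant margin once the answer is written in an error-correcting code; for $\abs\Sigma\leq n$ it takes $h=O(1)$ and $m,p=O(\log n)$.
The causal mask is essential to the question.
Without it, one layer can copy each token to the preceding position, and a second can match raw tokens.

\section{Size of V-transformers for the induction heads task}

\begin{theorem}\label{thm:lower}
If an $L$-layer V-transformer with $h$ heads per layer, embedding dimension $m$, and $p$ bits of precision solves the induction heads task with margin $\gamma$ for inputs of length $n$ over an $n$-symbol alphabet, then
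\[
  hm=\Omega\left(\frac{(\gamma^2n)^{1/L}}{\bigl(L(p+\log n)\bigr)^{11}}\right).
\]
\end{theorem}

Let $q=\lceil C_0L(p+\ln n)\rceil$ for a large absolute constant $C_0$.
The bound is trivial unless $n$ is large, $h,m\leq n$, $\gamma^2n\geq1$, and $q\leq n^{1/4}$, so we assume all of this.
We choose $C_0$ so that $e^q\geq n^5(4hmn2^p)^{L+2}$.

Write $\Sigma=\{0,1\}\cup A$ with $\abs A=n-2$, and let $k=\lfloor\abs A/q^2\rfloor$.
We use the inputs
\[
  (x_1,b_1,x_2,b_2,\dotsc,x_k,b_k,a,0,\dotsc,0),
  \qquad x\in A^k,\quad b\in\{0,1\}^k,\quad a\in A.
\]
When $x$, $b$, and $a$ are random, they are uniform and independent.
Let $Y(x,b,a)$ be the readout at position $2k+1$, let $b^{\oplus j}$ be $b$ with its $j$-th bit flipped, and put
\[
  \Delta_j(x,b,a)=Y(x,b^{\oplus j},a)-Y(x,b,a).
\]
If $a=x_j$ and this token does not recur in $x_{>j}=(x_{j+1},\dotsc,x_k)$, then flipping $b_j$ changes the answer, so $\Delta_j$ must be large.
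The first lemma shows that $\Delta_j$ is small for most $j$ and $a$.
This lemma and the next hold for every fixed choice of the parameters, and are proved in Appendices~\ref{sec:sensitivity} and~\ref{sec:approximation}.

\begin{lemma}\label{lem:sensitivity}
For all $x$ and $a$, we have $\E_b\sum_{j=1}^k\norm{\Delta_j(x,b,a)}^2\leq12q$.
\end{lemma}

The effect of flipping $b_j$ travels only through later positions, where the attention scores do not involve $x_1,\dotsc,x_j$.
Those tokens act on it only through normalizers and states, and one short list of such numbers serves for all $j$ and $a$.
Define the \emph{weight} of a polynomial map $\R^N\to\R^m$ to be the sum of the norms of its coefficient vectors.

\begin{lemma}\label{lem:polynomial}
There are a set $\cE$ of pairs $(x,b)$ of probability at least $3/4$, a number $N=O(nhmLq^2)$, a map $\theta\colon\cE\to[-1,1]^N$, and polynomial maps $P_{j,b,x_{>j},a}\colon\R^N\to\R^m$ of degree at most $L$ and weight $e^{O(q)}$, such that
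\[
  \norm{P_{j,b,x_{>j},a}(\theta(x,b))-\Delta_j(x,b,a)}\leq1/n
  \qquad\text{for all $(x,b)\in\cE$, $j\in[k]$, and $a\in A$}.
\]
\end{lemma}

So, given $x_{>j}$, a polynomial of degree $L$ in $\theta$ roughly indicates whether $x_j=a$.
If the indicators were exact, we could multiply $k$ of them to obtain the indicator of any $x$, and comparing dimensions would give $\binom{N+Lk}{Lk}\geq\abs A^k$.
With errors this fails, since a polynomial intended for one suffix $x_{>j}$ can be huge on another.
The next lemma replaces rank by the trace of a small power of a covariance operator.
The two quantities in its proof are known in the study of kernel methods as effective dimension \citep{zhang2005} and information gain \citep{srinivas2010}.

\begin{lemma}\label{lem:dimension}
Let $\cX\subseteq A^k$, $G\subseteq[k]$, $\theta\colon\cX\to[-1,1]^N$, $B\geq1$, and $\eta>0$.
Suppose there are polynomial maps $P_{j,x_{>j},a}$ of degree at most $L$ and weight at most $e^B$ such that, for all $x\in\cX$ and $j\in G$,
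\[
  \norm{P_{j,x_{>j},x_j}(\theta(x))}\geq1
  \qquad\text{and}\qquad
  \E_a\norm{P_{j,x_{>j},a}(\theta(x))}^2\leq\eta.
\]
Let $\beta=(30\eta)^{1/L}$ and $\lambda=1/(2B+\ln(1/\eta))$.
If $\beta\leq1/2$, then
\[
  \abs\cX/\abs A^k\leq\exp\bigl(2\beta N-\lambda\abs G/12\bigr).
\]
\end{lemma}

\begin{proof}
Note that $0<\lambda\leq1/2$, and let $\rho=\beta^{1/(2\lambda)}<1$.
For $z\in[-1,1]^N$, let $F(z)=(\rho^{\abs\nu}z^\nu)_\nu\in\ell^2$, where $z^\nu$ ranges over all monomials and $\abs\nu$ is the degree.
Put $f_x=F(\theta(x))$ for $x\in\cX$, and $f_x=0$ otherwise.
For a suffix $s$, define
\[
  C_s=\E\bigl[f_xf_x^\T\bigm|\text{$x$ ends with $s$}\bigr]
  \qquad\text{and}\qquad
  \Psi_s=\tr C_s^\lambda.
\]
These operators have finite rank, and determinants below are taken on the span of the $f_x$.
If $s=x\in\cX$, then $\Psi_s=\norm{f_x}^{2\lambda}\geq1$ because of the constant monomial.
For the empty suffix, Jensen's inequality on each diagonal entry gives
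\[
  \Psi_\emptyset\leq\sum_\nu\bigl((C_\emptyset)_{\nu\nu}\bigr)^\lambda\leq\sum_\nu\beta^{\abs\nu}=(1-\beta)^{-N}\leq e^{2\beta N}.
\]
It therefore suffices to show, for every $j$ and $s\in A^{k-j}$, that
\begin{equation}\label{eq:step}
  \E_a\Psi_{as}\leq\Psi_s,
  \qquad\text{and}\qquad
  \E_a\Psi_{as}\leq(1-\lambda/12)\Psi_s\quad\text{if $j\in G$}.
\end{equation}

Fix $j$ and $s$, and condition on $x_{>j}=s$.
For $\mu>0$, let
\[
  d(\mu)=\tr\bigl(C_s(C_s+\mu I)^{-1}\bigr),
  \qquad
  g(\mu)=\ln\det(I+C_s/\mu)-\E_a\ln\det(I+C_{as}/\mu).
\]
Let $\kappa=\int_0^\infty\mu^{\lambda-1}(1+\mu)^{-1}\,\mathrm d\mu$.
For $r\geq0$, the integral of $r/(r+\mu)$ against $\mu^{\lambda-1}\,\mathrm d\mu$ is $\kappa r^\lambda$.
Integrating by parts, that of $\ln(1+r/\mu)$ is $\kappa r^\lambda/\lambda$.
Hence
\begin{equation}\label{eq:integrals}
  \int_0^\infty d(\mu)\mu^{\lambda-1}\,\mathrm d\mu=\kappa\Psi_s,
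  \qquad
  \int_0^\infty g(\mu)\mu^{\lambda-1}\,\mathrm d\mu=\frac\kappa\lambda\bigl(\Psi_s-\E_a\Psi_{as}\bigr).
\end{equation}
Put $W=(C_s+\mu I)^{-1/2}$ and $T_a=W(C_{as}+\mu I)W$.
Then $\E\norm{Wf_x}^2=d(\mu)$ and $\E_aT_a=I$, so
\[
  g(\mu)=-\E_a\ln\det T_a=\E_a\tr(T_a-I-\ln T_a)\geq0.
\]
This proves the first part of~\eqref{eq:step}.

Now let $j\in G$, and abbreviate $P_a=P_{j,s,a}$.
Let $\Pi_a$ project onto the eigenspaces of $T_a$ with eigenvalue at most $4$.
We have $WC_{as}W\preceq T_a$, and $r\leq3(r-1-\ln r)$ for $r\geq4$.
Therefore
\begin{equation}\label{eq:projection}
  \Pi_aWC_{as}W\Pi_a\preceq4I
  \qquad\text{and}\qquad
  \E\norm{(I-\Pi_{x_j})Wf_x}^2\leq\E_a\tr\bigl((I-\Pi_a)T_a\bigr)\leq3g(\mu).
\end{equation}
For $x\in\cX$, choose $\xi_x$ with $\norm{\xi_x}\leq1$ and $\ip{\xi_x,P_{x_j}(\theta(x))}=1$, and define $c_x\in\ell^2$ by the identity of power series
\[
  \ip{c_x,F(z)}=\ip{\xi_x,P_{x_j}(z)}\,\ip{W\Pi_{x_j}Wf_x,F(z)}.
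\]
Put $c_x=0$ for $x\notin\cX$.
We need three estimates.
First, by~\eqref{eq:projection},
\[
  \E\ip{c_x,f_x}=\E\norm{\Pi_{x_j}Wf_x}^2\geq d(\mu)-3g(\mu).
\]
Second, for each $x'\in\cX$ that ends with $s$, conditioning on $x_j=a$ gives
\[
  \E_x\ip{c_x,f_{x'}}^2
  \leq\E_a\Bigl[\norm{P_a(\theta(x'))}^2\,(Wf_{x'})^\T\Pi_aWC_{as}W\Pi_a(Wf_{x'})\Bigr]
  \leq4\eta\norm{Wf_{x'}}^2.
\]
Averaging over $x'$ yields $\E\,c_x^\T C_sc_x\leq4\eta\,d(\mu)$.
Third, multiplying $\ip{c,F(z)}$ by $z^\nu$ shifts the entries of $c$ and scales them by $\rho^{-\abs\nu}$.
So $\norm{c_x}\leq e^B\rho^{-L}\mu^{-1/2}\norm{Wf_x}$.
With $\Lambda=e^{2B}\rho^{-2L}/\eta$, this gives $(\mu/\Lambda)\E\norm{c_x}^2\leq\eta\,d(\mu)$.

Apply the Cauchy--Schwarz inequality with the operator $C_s+(\mu/\Lambda)I$ on $c_x$ and its inverse on $f_x$:
\[
  d(\mu)-3g(\mu)\leq\sqrt{5\eta\,d(\mu)\cdot d(\mu/\Lambda)}\leq\tfrac12d(\mu)+\tfrac52\eta\,d(\mu/\Lambda).
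\]
Thus $d(\mu)\leq6g(\mu)+5\eta\,d(\mu/\Lambda)$ for every $\mu>0$.
By~\eqref{eq:integrals},
\[
  \Psi_s\leq\frac6\lambda\bigl(\Psi_s-\E_a\Psi_{as}\bigr)+5\eta\Lambda^\lambda\Psi_s.
\]
Since $5\eta\Lambda^\lambda=5e\eta\beta^{-L}=e/6<1/2$, the second part of~\eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $x$, $b$, and the parameters at random.
Call $j\in[k]$ \emph{bad} if at least one of the following holds:
\begin{itemize}
  \item the token $x_j$ occurs in $x_{>j}$;
  \item the margin condition fails on the input $(x,b,x_j)$ or on the input $(x,b^{\oplus j},x_j)$;
  \item $\E_a\norm{\Delta_j(x,b,a)}^2>12q^3/k$.
\end{itemize}
Each condition holds for at most $k/q^2$ indices in expectation: the first because $k/\abs A\leq q^{-2}$, the second because $2/n\leq q^{-2}$, and the third by Lemma~\ref{lem:sensitivity}.
So with probability at least $1/4$, there are at most $6k/q^2$ bad indices and $(x,b)\in\cE$.
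Fix $b$ and the parameters so that this holds for at least a quarter of all $x$.
There are only $\exp(O(k\ln q/q^2))$ subsets of $[k]$ of size at most $6k/q^2$.
Hence there are $G\subseteq[k]$ with $\abs G\geq k/2$ and $\cX\subseteq A^k$ with
\[
  \abs\cX/\abs A^k\geq\tfrac14\exp\bigl(-O(k\ln q/q^2)\bigr)
\]
such that, for all $x\in\cX$, we have $(x,b)\in\cE$ and no index in $G$ is bad.

For such $x$ and $j\in G$, the inputs $(x,b,x_j)$ and $(x,b^{\oplus j},x_j)$ have different answers, so $\norm{\Delta_j(x,b,x_j)}\geq2\gamma$.
As $1/n\leq\gamma$, the maps of Lemma~\ref{lem:polynomial}, divided by $\gamma$, satisfy the hypotheses of Lemma~\ref{lem:dimension} with
\[
  B=O(q)
  \qquad\text{and}\qquad
  \eta=\frac{26q^3}{\gamma^2k}=O\Bigl(\frac{q^5}{\gamma^2n}\Bigr).
\]
Here $1/\beta=\Omega((\gamma^2n)^{1/L}/q^5)$, so the theorem is trivial if $\beta>1/2$.
Otherwise the lemma applies with $\lambda=\Omega(1/q)$.
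Both $q$ and $k/q$ tend to infinity with $n$, so it gives $\beta N=\Omega(k/q)=\Omega(n/q^3)$.
Substituting $N=O(nhmLq^2)$ and $L\leq q$, we obtain $hm=\Omega((\gamma^2n)^{1/L}/q^{11})$.
\end{proof}

\section{Tightness of the exponent}

The construction sends each token toward a table cell indexed by a hash of its predecessor.
It is a butterfly network of degree $n^{1/L}$, the same tradeoff as for switching networks of limited depth \citep{pippenger1982}, with tables arranged by age in the manner of \citet{bentley1980}.
The softmax normalizers operate the switches.
We do not know whether a deterministic V-transformer of this size can be correct on every input.

\begin{theorem}\label{thm:upper}
For $\abs\Sigma\leq n$ and $1\leq L\leq\log_2n$, there is a random $L$-layer V-transformer with $h=O(L^2n^{1/L}\log n)$, $m=O(L^2\log^2n)$, and $p=O(\log n)$ that solves the induction heads task with margin $1/8$.
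\end{theorem}

\begin{proof}
Identify $\Sigma$ with a subset of $[n]$.
A binary code of relative distance $1/4$ gives unit vectors $\phi(\sigma)\in\{\pm d^{-1/2}\}^d$ at pairwise distance at least $1$, where $d=O(\log n)$ is a power of four.
Put $\phi(\bot)=0$.
A \emph{register} is a group of $d$ coordinates of the state.
Let $D=\lceil n^{1/L}\rceil\geq2$ and $M=40L$.
Choose a uniformly random function $g\colon\Sigma\to\{0,\dotsc,MD^L-1\}$, let $g_\ell=g\bmod MD^\ell$, and call $g_0(\sigma)$ the \emph{class} of $\sigma$.

\emph{Tables.}
For $0\leq\ell<L$, cut the positions into consecutive level-$\ell$ blocks of length $D^\ell$.
Such a block $I$ has cells $T(I,c)$ for $0\leq c<MD^\ell$.
If $c=\kappa+Mr$ with $0\leq\kappa<M$, the cell is kept in register $(\ell,\kappa)$ at position $\max I+D^\ell+r$, called its \emph{host}.
Distinct cells occupy distinct places, and cells with hosts beyond $n$ are omitted.
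Registers that hold no cell are zero; this includes all table registers at position~$1$.
We set $T(I,c)=0$ if the token at the host has class $\kappa$.
Otherwise:
\begin{itemize}
  \item at level $0$, $T(\{j\},c)=\phi(\sigma_{j+1})$, which $\encode$ provides at the host $j+1$;
  \item at level $\ell\geq1$, $T(I,c)=T(I',c\bmod MD^{\ell-1})$, where $I'$ is the last level-$(\ell-1)$ block inside $I$ that contains a token with $g_\ell=c$, and $T(I,c)=0$ if there is no such block.
\end{itemize}
The hosts for $I'$ precede those for $I$, because $2D^{\ell-1}\leq D^\ell$.

\emph{Heads.}
Fix an integer-valued function $y$ on $\Sigma$.
Suppose that position $i$, from $i$ and $\sigma_i$, chooses a source $u_0\leq i$, an interval $J=[r,r']\subseteq[1,i]$, and an integer $c$.
Call $u\in J$ a \emph{match} if $y(\sigma_u)=c$.
Give position $u$ the score
\[
  4\zeta(u-u_0)^2\Bigl[(u-r+\tfrac12)(r'+\tfrac12-u)-n^2\bigl(y(\sigma_u)-c\bigr)^2\Bigr],
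\]
where $\zeta$ is a large integer and the bracket is replaced by $-1$ if $J$ is empty.
This is the inner product of a query with the key $(u^ey(\sigma_u)^{e'})_{0\leq e\leq4,\,0\leq e'\leq2}$.
The score is $0$ at $u_0$, at least $\zeta$ at every other match, and at most $-\zeta$ elsewhere.
So, apart from attention weight $ne^{-\zeta}$ that we ignore for now, the head attends to matches if there are any, and to $u_0$ otherwise.

Suppose that all tokens with $y=c$ have class $\kappa$, and that the head reads a register $(\ell,\kappa)$.
This register is zero at every match.
The head therefore returns the register of $u_0$ if $J$ has no match, and zero otherwise; write $H(J,u_0)$ for the result.
For consecutive intervals $I_1<\dots<I_r$ with sources $u_1,\dotsc,u_r$, the $2r$ heads in
\begin{equation}\label{eq:select}
  \sum_{e=1}^r\bigl[H(I_{e+1}\cup\dots\cup I_r,u_e)-H(I_e\cup\dots\cup I_r,u_e)\bigr]
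\end{equation}
return the register of $u_e$ for the last $I_e$ with a match, or zero if there is none.
A position can switch a head off by attending to position~$1$.
Thus, with $y=g_\ell$, layer $\ell<L$ builds all level-$\ell$ tables using $2DM$ heads.

\emph{Last layer.}
For position $i$, let $e_0=i-1$ and $e_\ell=\max\{0,(\lfloor i/D^\ell\rfloor-2)D^\ell\}$ for $1\leq\ell\leq L$.
Then $e_0\geq\dots\geq e_L=0$, and $(e_{\ell+1},e_\ell]$ is a union of at most $3D$ level-$\ell$ blocks.
These blocks partition $[1,i-1]$, and all their hosts precede $i$, except that $i$ itself hosts the block $\{i-1\}$.
Apply~\eqref{eq:select} with $y(\sigma)=\sigma$ and $c=\sigma_i$ to fetch $T(I,g_\ell(\sigma_i))$, where $I$ is the last of these blocks that contains $\sigma_i$, and $\ell$ is its level.
This takes $6D$ heads for each level and class.

If $\sigma_i$ has not occurred before, the result is $0=\phi(\bot)$.
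It is also zero if $\sigma_{i-1}=\sigma_i$, and one more head adds $\phi(\sigma_i)$ in exactly that case.
This head reads a register that holds $\phi(\sigma_u)$ for $u\geq2$ and zero for $u=1$.
For $i\geq3$ it uses $u_0=1$ and $J=\{i-1\}$, and for $i=2$ it uses the score $\zeta(2-u)(2(\sigma_u-\sigma_2)^2-1)$.

In the remaining case, the last earlier occurrence of $a=\sigma_i$ is at some $j<i-1$.
Let $\{j\}=I_0\subset\dots\subset I_\ell=I$ be the blocks containing it.
The hosts of the cells $T(I_e,g_e(a))$ lie strictly between $j$ and $i$, so their tokens differ from $a$.
The result is $\phi(\sigma_{j+1})$ unless, for some $e$, either that host's token has the class of $a$, or $I_e$ contains a token $a'\neq a$ with $g_e(a')=g_e(a)$.
Given $g(a)$, each of these events has probability at most $1/M$.
So the result is wrong with probability at most $2L/M=1/20$, and it always has norm at most $1$.

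\emph{Readout.}
Run $R=O(\log n)$ independent copies in parallel, with $R$ a power of two, and let $Y_i$ be half the average of their results.
By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ there is no position at which more than a tenth of the copies are wrong.
In that case $\norm{Y_i-\phi(\tau_i)/2}\leq1/10$ for all $i$.
The ignored attention weight changes $Y_i$ by at most $n^{O(L)}e^{-\zeta}$, which is below $1/100$ for some $\zeta=O(\log^2n)$.
Hence $\norm{Y_i}\leq1$ always, and decoding to the nearest $\phi(\tau)/2$ has margin $1/8$.
Finally, $h=O(RDML)$ and $m=O(RMLd)$, and since $D^L\leq n^2$, every parameter has $O(\log n)$ bits.
\end{proof}

\appendix

\section{Sensitivity details}
\label{sec:sensitivity}

We prove Lemma~\ref{lem:sensitivity}.
For a scalar or vector function $f$ on $\{0,1\}^k$ with Fourier coefficients $\hat f(S)$, define a norm by $\norm f_*^2=\sum_S3^{\abs S}\norm{\hat f(S)}^2$.
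A nonnegative function of one bit, with mean $\mu$ and nonconstant coefficient $\delta$, has $\abs\delta\leq\mu$ and hence $\mu^2+3\delta^2\leq(\mu+\abs\delta)^2$.
The norm is multiplicative over functions of disjoint bits, so
\begin{equation}\label{eq:product}
  \norm f_*\leq\max f
  \qquad\text{whenever $f(b)=\textstyle\prod_jf_j(b_j)$ with all $f_j\geq0$}.
\end{equation}

Fix $x$ and $a$.
Consider a product $\prod_{e=1}^rw_e/Z_e$ of attention weights, and a subcube $\mathcal B$ that fixes the bits at all positions occurring as subscripts of these weights.
On $\mathcal B$, each $w_e$ is a constant, and each $Z_e\geq w_e$ is a sum of functions of single bits.
So in
\[
  \mathbf 1_{\mathcal B}\prod_{e=1}^r\frac{w_e}{Z_e}
  =\int_{[0,\infty)^r}\mathbf 1_{\mathcal B}\prod_{e=1}^rw_e\exp(-y_eZ_e)\,\mathrm dy,
\]
the integrand has the form required by~\eqref{eq:product}, and is at most $\prod_ew_e\exp(-y_ew_e)$.
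This upper bound integrates to $1$, so the left side has $\norm\cdot_*\leq1$.

Expanding the layers writes $Y(x,\cdot,a)$ as a sum over at most $(1+hn)^L$ paths.
Each path contributes a product of at most $L$ attention weights, times a vector of norm at most $(m2^p)^{L+2}$ that depends only on the token where the path ends.
A path visits at most $L$ bits, and we split it into at most $2^L$ subcubes by fixing them.
Hence $\norm Y_*\leq e^q$.
Using $\abs S\leq2q+e^{-2q}3^{\abs S}$ and $\norm Y\leq1$,
\[
  \E_b\sum_j\norm{\Delta_j}^2=4\sum_S\abs S\,\norm{\hat Y(S)}^2\leq4(2q+1)\leq12q.
\]

\section{Approximation details}
\label{sec:approximation}

We prove Lemma~\ref{lem:polynomial}.

\paragraph{Effect of one flip.}
Let $v=2j$, and use primes for quantities computed on $b^{\oplus j}$.
Nothing changes before position $v$.
Fix $i>v$ and a head $(\ell,t)$.
Write $w_u=w^{\ell,t}_{i,u}$, $Z=Z_i^{\ell,t}$, and $H=\sum_{u\leq i}(w_u/Z)X_u^{\ell-1}$.
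Only $w_v$ changes among the $w_u$, so $Z'=Z-w_v+w_v'$.
With $\delta_u^\ell=(X_u^\ell)'-X_u^\ell$, we get
\[
  H'-H=S+\sum_{v<u\leq i}\frac{w_u}{Z'}\delta_u^{\ell-1},
  \qquad
  S=\frac{w_v}{Z'}\bigl(H-X_v^{\ell-1}\bigr)-\frac{w_v'}{Z'}\bigl(H-(X_v^{\ell-1})'\bigr).
\]
Restoring the indices, for $i>v$ we have $\delta_i^0=0$ and
\begin{equation}\label{eq:recursion}
  \delta_i^\ell=\delta_i^{\ell-1}+\sum_{t=1}^hV_{\ell,t}\Bigl(S_i^{\ell,t}+\sum_{v<u\leq i}(\alpha^{\ell,t}_{i,u})'\,\delta_u^{\ell-1}\Bigr),
  \qquad
  \Delta_j=U\delta^L_{2k+1}.
\end{equation}
Every state has norm at most $e^q/2$.
The vector $S+H$ is a convex combination of $(X_v^{\ell-1})'$ and the $X_u^{\ell-1}$ with $u\neq v$, so $\norm S\leq e^q$.

\paragraph{Heavy positions.}
A \emph{node} is one of the positions $1,\dotsc,2k$, or position $2k+1$ together with a choice of $a$.
There are at most $2n$ nodes.
Fix a head and a node at position $i$, and condition on $\sigma_i$.
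The weights $w_1,\dotsc,w_i$ are then independent, and $w_i$ is constant.
Let $z$ be the least number with $\Pr[\max_uw_u\leq z]\geq e^{-q}$.
It depends only on the head, $i$, and $\sigma_i$, and it satisfies
\[
  w_i\leq z,
  \qquad
  \Pr[Z<z]\leq e^{-q},
  \qquad
  \sum_u\Pr[w_u>z]\leq-\ln\prod_u\Pr[w_u\leq z]\leq q.
\]
Call $u<i$ \emph{heavy} if $w_u>z$, or if $u$ is even and flipping its bit would make $w_u>z$.
Call all other $u\leq i$ \emph{light}.
At most $2q$ even positions are heavy, since each contributes at least $1/2$ to the sum above.
By a Chernoff bound, more than $6q$ odd positions are heavy with probability at most $2^{-6q}$.

Let $\cE$ be the event that, for every head and node, both on $(x,b)$ and on each $(x,b^{\oplus j})$, we have $Z\geq z$ and at most $8q$ heavy positions.
Each of these $k+1$ inputs is uniformly distributed, so $\cE$ fails with probability at most $(k+1)\cdot2nLh\cdot2e^{-q}\leq1/4$.
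From now on assume $\cE$, and number the heavy positions $u_1>u_2>\cdots$ from right to left.

Suppose that $v$ is light, and put $y=2z/(Z+z)$ and $c=(z+w_v-w_v')/(2z)$.
Both lie in $[0,1]$, and $Z+z=Z'+2zc$.
Since $Z'\geq z$, we have $cy\leq2/3$ and
\begin{equation}\label{eq:series}
  \frac1{Z'}=\frac1{Z+z}\sum_{r\geq0}c^ry^r.
\end{equation}
Keeping the terms with $r<R$ causes a relative error of at most $(2/3)^R$.
We will take $R=O(q)$.

\paragraph{Variables.}
The vector $\theta(x,b)$ lists the following numbers.
Vectors are scaled by $e^{-q}$, and entries that do not exist are set to zero.
\begin{enumerate}
  \item For each head, node, and $r<R$: the number $y^{r+1}$, the vector $y^{r+1}H$, and the numbers $y^rw_{u_f}/(Z+z)$ for $f\leq8q$. None of these depends on $v$.
  \item For each head, node, and $e\leq8q$ such that $u_e$ is even: the values of $z/Z'$, of $S$, and of $(w_{u_f}/Z)'$ for $f\leq8q$, when the flipped position is $v=u_e$.
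  \item For each even $v\leq2k$ and $1\leq\ell<L$: the state $X_v^\ell$, before and after the bit at $v$ is flipped.
\end{enumerate}
All entries lie in $[-1,1]$, and there are $N=O(nhmLq^2)$ of them.

\paragraph{Polynomials.}
The data $(j,b,x_{>j},a)$ determine all tokens at positions $v,\dotsc,2k+1$.
So for every head and every $i>v$, they determine $z$, the weights $w_v,w_v',w_{v+1},\dotsc,w_i$, which positions in $[v,i]$ are heavy, and the numbering of those positions.
They also determine $X_v^0$ and $(X_v^0)'$.
We may use all of these in coefficients.

If $v$ is heavy, then $S$, $z/Z'$, and $w_u/Z'$ for heavy $u>v$ are given by item~2.
If $v$ is light, then truncating~\eqref{eq:series} expresses $z/Z'$, $(z/Z')H$, and $w_u/Z'$ for heavy $u>v$ as linear forms in item~1.
In both cases, $w_u/Z'=(w_u/z)(z/Z')$ for light $u$, with a known factor $w_u/z\leq1$.
The same holds for $w_v'/Z'$ when $v$ is light.
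Thus, up to relative error $(2/3)^R$:
\begin{itemize}
  \item every attention weight in~\eqref{eq:recursion} is a linear form in $\theta$ of weight at most $R$;
  \item every $S_i^{\ell,t}$ is a polynomial in $\theta$ of weight $e^{O(q)}$, with degree at most $1$ if $\ell=1$, and at most $2$ otherwise because of the factors from item~3.
\end{itemize}
Substitute these into~\eqref{eq:recursion}.
By induction, the approximation to $\delta_i^\ell$ has degree at most $\ell$.
Unrolled, $\Delta_j$ is a sum of $e^{O(q)}$ terms, each consisting of one $S$, fewer than $L$ attention weights, and at most $L+1$ matrices.
The resulting polynomial therefore has weight $e^{O(q)}R^L$ and error at most $e^{O(q)}(2/3)^R$.
For a suitable $R=O(q)$, the error is at most $1/n$.
Since $R\leq n$, the weight is $e^{O(q)}$.

\section{Polynomial MLPs}

\begin{corollary}\label{cor:mlp}
Fix integers $L,D\geq1$.
Suppose that after each layer, each position may also apply to its state a polynomial map $\R^m\to\R^m$ of degree at most $D$ with coefficients in $[-2^p,2^p]$.
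Under the other hypotheses of Theorem~\ref{thm:lower},
\[
  hm=\Omega\left(\frac{(\gamma^2n)^{1/(LD^L)}}{(p+\log n)^{11}}\right).
\]
\end{corollary}

\begin{proof}
Let $C_0$ and all implied constants depend on $L$ and $D$.
Each coordinate of a state or of the readout is now a sum of $(n2^p)^{O(1)}$ terms.
Each term is a coefficient of size $(n2^p)^{O(1)}$ times $O(1)$ attention weights and $O(1)$ coordinates of input embeddings.
Appendix~\ref{sec:sensitivity} applies after fixing the $O(1)$ bits at the positions named in a term, so Lemma~\ref{lem:sensitivity} holds for large enough $C_0$.

In Appendix~\ref{sec:approximation}, add to $\theta$ the state $X$ that enters the polynomial map $\Phi$ at each node and layer.
The change $\delta$ computed by~\eqref{eq:recursion} becomes $\Phi(X+\delta)-\Phi(X)$ before the next layer.
The degrees therefore satisfy $d_0=0$ and $d_\ell\leq D(d_{\ell-1}+1)$, so $d_L\leq LD^L$.
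Weights and the amplification of errors remain $e^{O(q)}$.
The proof of Theorem~\ref{thm:lower} now goes through with degree $LD^L$ in Lemma~\ref{lem:dimension}.
\end{proof}

\end{document}
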